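# Large Portfolios under Short-Sale Constraints: Exact Optimality Conditions, Exact Estimation Losses, and the Efficient Range of Shorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong, Yuan, Zhou, and Zhou (2026) give a sufficient condition for short-sale constraints to be costless in a large factor market, and bound the estimation loss of the constrained portfolio by $\sqrt{\log N/T}$. We find the necessary and sufficient condition, for every level of shorting. With normal returns and randomly drawn loadings, we also derive the exact limit of the estimated portfolio's Sharpe ratio. When $N$ and $T$ are comparable, this portfolio is efficient only between two critical levels of shorting, a range that is empty for normal loadings. Inside the range, with bounded loadings, the loss is asymptotic to an explicit constant divided by $\sqrt{T\log(N/\sqrt T)}$. A ridge penalty lowers it to the optimal order $1/N+1/T$.

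JEL classification: G11, G12, C58

Keywords: Short-sale constraints, factor models, estimation risk, Sharpe ratio

## 1 Introduction

The portfolio of Markowitz (1952) is hard to use in a large market. It calls for many short positions, and its sample version is inconsistent when the number of assets $N$ is comparable to the sample size $T$. Jagannathan and Ma (2003) and Fan, Zhang, and Yu (2012) show that limiting short positions controls the estimation error of the minimum variance portfolio.

Tong, Yuan, Zhou, and Zhou (2026), henceforth TYZZ, bring this idea to the maximum Sharpe ratio portfolio. Their main theorem states that a long-only investor loses nothing in a large factor market if the loadings satisfy a sign and dominance condition. They also bound the error of the estimated constrained portfolio. It remains to determine which markets make the constraint costless, and how much an investor who must estimate the moments actually loses. We answer both questions in their factor model.

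First, we give a formula for the cost of the constraint at every $N$ and every short-sale level $\zeta$. It yields a necessary and sufficient condition for the cost to vanish, with the theorem of TYZZ as a special case.

Second, we find the limiting Sharpe ratio of the estimated portfolio when $N/T\to\eta$. The familiar unconstrained formula survives, with $\eta$ multiplied by an explicit number $\delta_\zeta\in[0,1]$. Too little shorting prevents the investor from reaching the optimal factor exposure. Too much lets her place factor-neutral bets on noise. With normal loadings, the leading example of TYZZ, the population portfolio is efficient but the estimated one is inconsistent for every $\zeta$ whenever $\eta>0$.

Third, between these extremes we determine the estimation loss, including its constant. It is of smaller order than the known bound, and it falls as assets are added. A ridge penalty improves it to $1/N+1/T$, with no restriction on $N$ relative to $T$.

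Section 2 describes the model and the existing results. Section 3 treats optimality and Section 4 treats estimation. Section 5 relates our findings to the literature, and Section 6 offers closing remarks. All proofs are in the appendix.

## 2 Problems of the Constrained Portfolio

Excess returns follow $\mathbf r_t=Bf_t+\varepsilon_t$, with
$$\boldsymbol\mu=B\lambda_f,\qquad \Sigma=B\Sigma_fB^\top+\sigma^2I .$$
The number of factors $K$, the premia $\lambda_f\ne0$, the matrix $\Sigma_f\succ0$ and $\sigma>0$ are fixed. The $i$th row of $B$ is $b_i^\top$. The optimal factor exposure and its Sharpe ratio are
$$h=\Sigma_f^{-1}\lambda_f,\qquad \theta_f=(\lambda_f^\top\Sigma_f^{-1}\lambda_f)^{1/2}.$$
For a fixed $\zeta\ge0$, the feasible portfolios are
$$\Omega=\Omega(\zeta)=\{w\in\mathbb R^N:\|w\|_1\le(1+2\zeta)\mathbf 1^\top w\}.$$
Thus $\zeta=0$ is a long-only mandate and $\zeta=0.3$ is a 130/30 mandate.

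Let $\theta(w)=\boldsymbol\mu^\top w/(w^\top\Sigma w)^{1/2}$, with $\theta(0)=0$. Denote its maximum over $\Omega$ by $\theta_{N,\zeta}$ and its maximum over $\mathbb R^N$ by $\theta_*$. Then $\theta_{N,\zeta}\le\theta_*\le\theta_f$. If the factors are pervasive, meaning $\lambda_{\min}(B^\top B)\to\infty$, then $\theta_*\to\theta_f$. In that case the constraint is asymptotically costless exactly when $\theta_{N,\zeta}\to\theta_f$.

Sign the factors so that $h\ge0$. Theorem 1 of TYZZ gives $\theta_{N,0}\to\theta_f$ if, for some $\epsilon>0$,
$$\min_k|A_k|\to\infty,\qquad A_k=\Big\{i: b_{ik}>\sum_{l\ne k}|b_{il}|+\epsilon,\ \ b_{il}\le0\text{ for }l\ne k\Big\}.\tag{1}$$

Given the sample mean $\widehat{\boldsymbol\mu}$ and the sample covariance matrix $\widehat\Sigma$, the estimated portfolio is any
$$\widehat w\in\operatorname*{argmax}_{w\in\Omega}\widehat U(w),\qquad \widehat U(w)=\widehat{\boldsymbol\mu}^\top w-\tfrac\gamma2w^\top\widehat\Sigma w .\tag{2}$$
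Their Theorem 3 states that, with probability tending to one,
$$\theta(\widehat w)\ge\theta_{N,\zeta}-c_1(1+2\zeta)^4\sqrt{\log N/T}.\tag{3}$$
Among its assumptions is that the global minimum variance stays away from zero.

Three problems remain. Condition (1) is not necessary. If $h=(1,1)$ and the loadings alternate between $(2,1)$ and $(1,2)$, every $A_k$ is empty, yet equal weights are asymptotically efficient. Next, the two results cannot always be combined, because nondegenerate normal loadings satisfy (1) but drive the minimum variance to zero. Finally, (3) bounds the loss from one side only.

## 3 Optimality

### 3.1 A Necessary and Sufficient Condition

Define
$$q(y,s)=\begin{cases}\max\{y,0\},&\zeta=0,\\ \max\{y+\zeta s,\ -y-(1+\zeta)s,\ 0\},&\zeta>0,\end{cases}\qquad G_N(z)=\min_{s\ge0}\sum_{i=1}^Nq(b_i^\top z,s)^2 .$$
For a long-only investor, $G_N(z)=\sum_i(b_i^\top z)_+^2$.

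**Theorem 1.** *For all loadings, all $N$ and all $\zeta\ge0$,*
$$\theta_f^2-\theta_{N,\zeta}^2=\max_{z\in\mathbb R^K\setminus\{0\}}\frac{(h^\top z)_+^2}{z^\top\Sigma_f^{-1}z+G_N(z)/\sigma^2}.\tag{4}$$
*For any sequence of loadings $b_1,b_2,\dots$, we have $\theta_{N,\zeta}\to\theta_f$ if and only if*
$$G_N(z)\to\infty\quad\text{for every }z\text{ with }h^\top z>0.\tag{5}$$
*If the loadings may change with $N$, the necessary and sufficient condition is that $G_N(z_N)\to\infty$ whenever $z_N\to z$ and $h^\top z>0$.*

*Proof:* Appendix A.1.

When $\zeta=0$, condition (5) asks for an unlimited supply of positive exposure in every direction that makes an acute angle with $h$. It imposes no sign pattern on the loadings. It also does not involve $\sigma$. Since $\theta_{N,\zeta}$ is monotone in the residual covariance matrix, the same criterion holds for correlated residuals with eigenvalues bounded away from zero and infinity.

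To recover the theorem of TYZZ, let $h\ge0$ and $h^\top z>0$. The largest coordinate $z_k$ is then positive, and $b_i^\top z\ge\epsilon z_k$ for $i\in A_k$. Hence $G_N(z)\ge\epsilon^2(\max_kz_k)^2\min_k|A_k|$, and (1) implies both forms of our condition.

### 3.2 Randomly Drawn Loadings

From now on, the $b_i$ are independent draws from a distribution $P$ with a finite second moment. Let $C$ be the closed convex hull of its support, and put
$$C_\zeta=\operatorname{cl}\{(1+\zeta)C-\zeta C\},\qquad D_\zeta=\operatorname{cl}\bigcup_{\ell\ge0}\ell C_\zeta .$$
The set $C_\zeta$ contains the exposures available per dollar of net investment, and $D_\zeta$ is the cone they generate.

**Corollary 1.** *Almost surely $\theta_{N,\zeta}\to\theta_\zeta$, where*
$$\theta_\zeta^2=\theta_f^2-\min_{x\in D_\zeta}(x-h)^\top\Sigma_f(x-h).$$
*In particular, $\theta_\zeta=\theta_f$ if and only if $h\in D_\zeta$.*

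## 4 Estimation Accuracy

In this section, $f_t\sim N(\lambda_f,\Sigma_f)$ and $\varepsilon_t\sim N(0,\sigma^2I)$ are independent of each other, over time, and of the loadings. The investor observes only $\mathbf r_1,\dots,\mathbf r_T$. Both $N$ and $T$ tend to infinity.

### 4.1 The Limiting Sharpe Ratio

With $\xi\sim N(0,1)$ independent of $b\sim P$, let
$$\delta_\zeta=\inf_{z\in\mathbb R^K,\ s\ge0}\mathbb E\,q(\xi+b^\top z,s)^2\in[0,1].\tag{6}$$

**Theorem 2.** *Suppose that $N/T\to\eta<\infty$ and $\theta_\zeta>0$, and let $\rho=\eta\delta_\zeta$.*

*(i) If $\rho<1$, problem (2) has a solution with probability tending to one, and*
$$\theta(\widehat w)\to_p\Big(\frac{1-\rho}{1+\rho/\theta_\zeta^2}\Big)^{1/2}\theta_\zeta .\tag{7}$$

*(ii) If $\rho=1$, then for each $\epsilon>0$ the probability that some solution has $|\theta(\widehat w)|>\epsilon$ tends to zero.*

*(iii) If $\rho>1$, problem (2) is unbounded with probability tending to one.*

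*Moreover, $\delta_\zeta=0$ if $0\notin C_\zeta$, and $\delta_\zeta>0$ if $0\in\operatorname{int}C_\zeta$.*

*Proof:* Appendix A.2.

The unconstrained sample portfolio obeys (7) with $\eta$ in place of $\rho$ and $\theta_*$ in place of $\theta_\zeta$ (Ao, Li, and Zheng 2019). The constraint therefore cuts the effective number of assets from $N$ to $\delta_\zeta N$. Two critical levels of shorting emerge:
$$\zeta_1=\inf\{\zeta\ge0:h\in D_\zeta\},\qquad \zeta_2=\inf\{\zeta\ge0:0\in\operatorname{int}C_\zeta\}.$$

**Corollary 2.** *Suppose that $C$ has nonempty interior and $0<\eta<\infty$. Then $\zeta_1\le\zeta_2<\infty$. The convergence $\theta(\widehat w)\to_p\theta_f$ holds if $\zeta_1<\zeta<\zeta_2$, and fails if $\zeta<\zeta_1$ or $\zeta>\zeta_2$. If $0\in\operatorname{int}C$, it fails for every $\zeta\ge0$.*

For example, let $h=(1,1)$ and let $P$ be uniform on $[\frac12,\frac32]\times[-\frac14,\frac14]$. Then $C_\zeta$ is this rectangle enlarged about its center by the factor $1+2\zeta$, so $\zeta_1=1/6$ and $\zeta_2=1/2$. A 130/30 fund is asymptotically efficient, while a long-only fund and a 160/60 fund are not.

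Every nondegenerate normal $P$ falls under the last sentence of the corollary. If $P$ is also centered and $\zeta=0$, the objective in (6) is convex and even in $z$, so $\delta_0=1/2$. With $N=T$ and $\theta_f=0.2$, the estimated long-only portfolio then earns about 19% of the efficient Sharpe ratio, although its population counterpart earns all of it. The effect can be slight when the origin lies far in the tail of $P$, as with tightly clustered market betas.

### 4.2 The Exact Loss in the Efficient Range

Let $L_\zeta=\max\{\ell:h\in\ell C_\zeta\}$ be the largest net investment compatible with the exposure $h$.

**Theorem 3.** *Suppose that $P$ has compact support, $0\notin C_\zeta$ and $h\in\operatorname{int}D_\zeta$. If $N/\sqrt T\to\infty$ and $(\log N)^3/T\to0$, then (2) has a solution with probability tending to one, $\theta(\widehat w)\to_p\theta_f$, and*
$$\theta_*^2-\theta(\widehat w)^2=\{1+o_p(1)\}\,\sigma(1+2\zeta)L_\zeta\sqrt{\frac{2(1+\theta_f^2)}{T\log(N/\sqrt T)}} .\tag{8}$$

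*Proof:* Appendix A.3.

For compact $C$ with nonempty interior, the two geometric hypotheses hold throughout $\zeta_1<\zeta<\zeta_2$. The theorem also allows all assets to have a unit loading on the first factor. Then the assumptions behind (3) hold and $L_\zeta=h_1$, so the loss is linear in $1+2\zeta$, whereas (3) is quartic.

When $N$ and $T$ are comparable, (3) overstates the loss by a factor of order $\log N$. The bound also rises with $N$, while (8) falls. The reason is that the investor holds the assets whose sample alphas pass a threshold, in proportion to the excess. A larger market raises the threshold and shrinks the typical excess, which spreads the same capital over more positions.

### 4.3 Attaining the Optimal Rate

The losses in (7) and (8) suggest that the estimated portfolio is too concentrated. Fix any $c>0$ and let
$$\widehat w^R=\operatorname*{argmax}_{w\in\Omega}\Big\{\widehat U(w)-\frac{\gamma c}2\Big(1+\frac N{\sqrt T}\Big)\|w\|^2\Big\}.$$
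This rule uses neither the factors nor their number.

**Theorem 4.** *If $h\in\operatorname{int}D_\zeta$, then, however $N$ and $T$ tend to infinity,*
$$\theta_f-\theta(\widehat w^R)=O_p\Big(\frac1N+\frac1T\Big).$$
*No portfolio improves on the order $1/N$. If $K\ge2$, no rule improves on the order $1/T$ uniformly over a neighborhood of $\lambda_f$.*

*Proof:* Appendix A.4.

The theorem covers normal loadings. It requires neither $\log N=o(T)$ nor a lower bound on the minimum variance.

### 4.4 Beating the $1/N$

Let $\bar b=\mathbb Eb$, and suppose that $\bar b^\top\lambda_f>0$. The Sharpe ratio of the $1/N$ rule tends to $\theta_e=\bar b^\top\lambda_f/(\bar b^\top\Sigma_f\bar b)^{1/2}$. By Theorem 2, the estimated portfolio has a strictly larger limit if and only if
$$\eta\,\delta_\zeta<\frac{\theta_\zeta^2(\theta_\zeta^2-\theta_e^2)}{\theta_\zeta^4+\theta_e^2}.$$
With one factor, the $1/N$ rule loses only $O_p(1/N)$, which is of smaller order than (8). Under the conditions of Theorem 3, it therefore beats $\widehat w$ with probability tending to one. Under the conditions of Theorem 4, $\widehat w^R$ beats it in the limit unless $\bar b$ is proportional to $h$.

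## 5 A Comparison

### 5.1 Population Portfolios

The role of well-diversified portfolios in factor markets goes back to Ross (1976) and Chamberlain (1983). Our Lemma 1 adapts the equal-weight construction of TYZZ.

For the long-only minimum variance portfolio, Clarke, de Silva, and Thorley (2011) find a beta threshold, and Gunther, Kercheval, and Sowunmi (2026) extend it to a hyperplane in the space of loadings. Kercheval and Sowunmi (2026) obtain the limiting fraction of assets held with one factor. The duality behind (4) is of the same kind. Those papers describe holdings, whereas Theorem 1 decides efficiency.

### 5.2 Estimated Portfolios

Kondor, Papp, and Caccioli (2017) use the replica method to study long-only variance minimization with independent assets, and find a transition at $N/T=2$. Theorem 2 establishes the transition at $1/\delta_\zeta$ for the mean–variance problem with factors and limited shorting. The number $\delta_\zeta$ is a normalized statistical dimension in the sense of Amelunxen, Lotz, McCoy, and Tropp (2014). We reduce the sample problem to a projection by the Gaussian min-max theorem, a route that Han (2023) follows for constrained least squares.

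Meinshausen (2013) and Slawski and Hein (2013) show that sign constraints regularize regressions, and the latter paper includes equicorrelated designs. Our condition $0\notin C_\zeta$ is the factor analogue of their conditions on the design. We are not aware of an earlier exact loss such as (8).

Ridge penalties are well established in portfolio choice (DeMiguel, Garlappi, Nogales, and Uppal 2009; Kozak, Nagel, and Santosh 2020). Theorem 4 adds the size of the penalty and the optimal rate under the constraint.

## 6 Conclusion

Short-sale constraints are costless in a large factor market exactly when (5) holds. An investor who estimates the moments needs more: her mandate must permit the optimal factor exposure while ruling out factor-neutral bets. We have computed her loss in both cases and shown that a ridge penalty removes the second requirement.

Our estimation results use normal returns and exact factor pricing. They do not replace the bound of TYZZ in markets without a factor structure. Pricing errors and heavy tails are natural next steps.

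## A Proofs

Replacing $b_i$ by $\Sigma_f^{1/2}b_i$ and $\lambda_f$ by $\lambda=\Sigma_f^{-1/2}\lambda_f$, we may assume $\Sigma_f=I$. Then $h=\lambda$ and $\theta_f=\|\lambda\|$. Since $\gamma$ only scales portfolios, we set $\gamma=1$. We write $\Pi$ for Euclidean projection, a superscript $\circ$ for the polar cone, and $M$ for constants. "With high probability" means with probability tending to one. Lemmas 1–4 are in Section A.5.

**The feasible cone.** The elements of $\Omega$ are the vectors $\ell\{(1+\zeta)\pi-\zeta\pi'\}$, where $\ell\ge0$ and $\pi,\pi'$ are probability vectors. Hence
$$\Omega^\circ=\{y:(1+\zeta)\max_iy_i\le\zeta\min_iy_i\}=\bigcup_{s\ge0}I_s^N .$$
Here $I_s=[-(1+\zeta)s,-\zeta s]$ if $\zeta>0$, and $I_s=(-\infty,0]$ if $\zeta=0$. Note that $q(y,s)=\operatorname{dist}(y,I_s)$. Moreau's decomposition $y=\Pi_\Omega y+\Pi_{\Omega^\circ}y$ gives
$$\|\Pi_\Omega y\|^2=\min_{s\ge0}\sum_iq(y_i,s)^2,\qquad (\Pi_\Omega y)_i=(y_i+\zeta s)_+-(-y_i-(1+\zeta)s)_+ .\tag{9}$$
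In the second formula, $s$ is a minimizer and the last term is absent if $\zeta=0$.

**An embedding.** Put $u=(B^\top w,\sigma w)\in\mathbb R^{K+N}$, $m=(\lambda,0)$ and $\mathcal K=\{u:w\in\Omega\}$. Then $\theta(w)=m^\top u/\|u\|$ and $\theta_{N,\zeta}=\|\Pi_{\mathcal K}m\|$. The polar cone is $\mathcal K^\circ=\{(z,y):Bz/\sigma+y\in\Omega^\circ\}$. Computing the distance to it gives
$$\|\Pi_{\mathcal K}(x,y)\|^2=\min_z\big\{\|x-z\|^2+\|\Pi_\Omega(Bz/\sigma+y)\|^2\big\}.\tag{10}$$
At the minimizer, $\Pi_{\mathcal K}(x,y)=(x-z,\ \Pi_\Omega(Bz/\sigma+y))$.

**The sample objective.** Let $n=T-1$. The vectors $(f_t-\lambda,\varepsilon_t/\sigma)$ are standard normal. Their sample mean and sample covariance are independent, so
$$2\widehat U(w)=2\widehat m^\top u-\|Zu\|^2/n,\qquad \widehat m=m+g/\sqrt T.$$
The vector $g$ and the $n\times(K+N)$ matrix $Z=[F,E]$ have independent standard normal entries.

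Let $x=B^\top w-\lambda$ and $d=u-m=(x,\sigma w)$. Write $\widehat m-Z^\top Zm/n=(e,\nu\xi)$, where $\nu^2=1/T+\|F\lambda\|^2/n^2$. Expanding around $m$ gives
$$-2\widehat U(w)=\text{const}+\|Zd\|^2/n-2e^\top x-2\sigma\nu\,\xi^\top w .\tag{11}$$
Here $e=O_p(T^{-1/2})$ and $T\nu^2\to_p1+\theta_f^2$. Conditioning on $F$ shows that $\xi\sim N(0,I_N)$, independently of $F$ and $B$.

### A.1 Proof of Theorem 1

By (9) and (10), $\theta_{N,\zeta}^2=\min_z\{\|\lambda-z\|^2+G_N(z)/\sigma^2\}$. Since $G_N$ is positively homogeneous of degree two, minimizing along each ray gives (4).

Suppose that (4) does not tend to zero. Along a subsequence, unit maximizers $z_N$ converge to some $z$ with $h^\top z>0$, and $G_N(z_N)$ is bounded. Conversely, any such subsequence keeps the ratio in (4) away from zero. This proves the last assertion.

For a single sequence of loadings, $G_N$ is continuous in $z$ and nondecreasing in $N$. A bound on $G_N(z_N)$ along a subsequence is therefore a bound on $G_j(z)=\lim_NG_j(z_N)$ for every $j$. Hence the condition reduces to (5). Corollary 1 is the case $a_T=0$ of Lemma 2. ∎

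### A.2 Proof of Theorem 2

**Step 1: projections.** Let $g_1\in\mathbb R^{K+N}$ and $g_2\in\mathbb R^n$ be new independent standard normal vectors. Put $p=\Pi_{\mathcal K}(a_0m+a_1g/\sqrt T+a_2g_1/\sqrt n)$. As a function of $(a_0,a_1,a_2)$, $\|p\|^2$ is convex with gradient $2(m^\top p,\ g^\top p/\sqrt T,\ g_1^\top p/\sqrt n)$.

For $a_0>0$, Lemma 2 and homogeneity give $\|p\|^2\to_pa_0^2\theta_\zeta^2+(a_1^2+a_2^2)\rho$. The partial derivatives of a convex function lie between its difference quotients, so the gradient converges as well. At $(1,1,\kappa)$, with $H(\kappa)=\{\theta_\zeta^2+(1+\kappa^2)\rho\}^{1/2}$, this gives
$$\|p\|\to_pH(\kappa),\qquad m^\top p\to_p\theta_\zeta^2,\qquad \widehat m^\top p\to_p\theta_\zeta^2+\rho,\qquad g_1^\top p/\sqrt n\to_p\kappa\rho .\tag{12}$$
Write $u_\kappa=p/\|p\|$.

**Step 2: comparison.** For $\kappa>0$ and compact $\mathcal U\subset\mathcal K$, define
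$$\Phi_\kappa(\mathcal U)=\min_{u\in\mathcal U}\Big\{\frac{\kappa\|Zu\|}{\sqrt n}-\widehat m^\top u\Big\},\qquad \Lambda_\kappa(u)=\frac{\kappa(\|g_2\|\|u\|-g_1^\top u)_+}{\sqrt n}-\widehat m^\top u .$$
Write $\|Zu\|=\max_{\|v\|\le1}v^\top Zu$ and condition on $B$ and $g$. The Gaussian min-max theorem (Thrampoulidis, Oymak, and Hassibi 2015, Theorem 3) states that, for every real $y$,
$$\mathbb P\{\Phi_\kappa(\mathcal U)<y\}\le2\,\mathbb P\{\min_{\mathcal U}\Lambda_\kappa\le y\},\tag{13}$$
and that, if $\mathcal U$ is convex,
$$\mathbb P\{\Phi_\kappa(\mathcal U)>y\}\le2\,\mathbb P\{\min_{\mathcal U}\Lambda_\kappa\ge y\}.\tag{14}$$
By (12),
$$\Lambda_\kappa(u_\kappa)\to_p\max\{\kappa-H(\kappa),\ -(\theta_\zeta^2+\rho)/H(\kappa)\}.\tag{15}$$
Every $u\in\mathcal K$ satisfies $(\widehat m+\kappa g_1/\sqrt n)^\top u\le p^\top u$. Hence, uniformly over unit vectors $u\in\mathcal K$,
$$\Lambda_\kappa(u)\ge\kappa-H(\kappa)\big(1-\tfrac12\|u-u_\kappa\|^2\big)-o_p(1).\tag{16}$$

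**Step 3: $\rho\le1$.** Let $\kappa_*=\{(\theta_\zeta^2+\rho)/(1-\rho)\}^{1/2}\in(0,\infty]$. As $\kappa\uparrow\kappa_*$, we have $\kappa/H(\kappa)\uparrow1$.

Fix $\kappa<\kappa_*$, and apply (14) and (15) to the intersection of $\mathcal K$ with the unit ball. With high probability, some $u\in\mathcal K$ has $\widehat m^\top u>\kappa\|Zu\|/\sqrt n$. A multiple of this $u$ has $2\widehat U>\kappa^2$. Every maximizer $\widehat u$ therefore satisfies
$$2\widehat m^\top\widehat u>\kappa^2+\|Z\widehat u\|^2/n\ge2\kappa\|Z\widehat u\|/\sqrt n .\tag{17}$$

Let $\mathcal U$ consist of the unit vectors in $\mathcal K$ with $|m^\top u-\theta_\zeta^2/H(\kappa)|\ge\epsilon$. By (12), with high probability $\|u-u_\kappa\|\ge\epsilon/(2\theta_f)$ on $\mathcal U$. For $\kappa$ close enough to $\kappa_*$, the right side of (16) then exceeds a positive constant. By (13), $\Phi_\kappa(\mathcal U)>0$ with high probability, and (17) gives $\widehat u/\|\widehat u\|\notin\mathcal U$.

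Since $\theta(\widehat w)=m^\top\widehat u/\|\widehat u\|$ and $\theta_\zeta^2/H(\kappa)\to\theta_\zeta^2/\kappa_*$, this proves (7) and part (ii).

For existence when $\rho<1$, take $\kappa>\kappa_*$, so that $\kappa>H(\kappa)$. By (13) and (16), with high probability $\widehat m^\top u\le\kappa\|Zu\|/\sqrt n$ on all of $\mathcal K$, and so $2\widehat U\le\kappa^2$. A quadratic that is bounded above on a polyhedron attains its maximum.

**Step 4: $\rho>1$.** Since $H(\kappa)/\kappa\to\sqrt\rho<\rho$, we can fix $\kappa_0$ with $\kappa_0\rho>H(\kappa_0)$. By (12), for some $\epsilon>0$, with high probability $g_1^\top u_{\kappa_0}>\|g_2\|$ and $\widehat m^\top u_{\kappa_0}>\epsilon$. On this event, $\Lambda_\kappa(u_{\kappa_0})<-\epsilon$ for all $\kappa$.

Let $\mathcal U$ be the intersection of $\mathcal K$ with the unit ball. By (14), $\sup_\kappa\mathbb P\{\Phi_\kappa(\mathcal U)>-\epsilon\}\to0$. These events increase with $\kappa$, so with high probability none of them occurs. Then $\sup_\Omega2\widehat U>\kappa^2$ for every $\kappa$, which proves (iii).

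**Step 5: the sign of $\delta_\zeta$.** If $0\notin C_\zeta$, strict separation gives $z$ with $(1+\zeta)\sup_Cb^\top z<\zeta\inf_Cb^\top z$, where the right side is zero if $\zeta=0$. Then for some $s$, the value $b^\top z$ is interior to $I_s$ for all $b\in C$. Thus $q(\xi+kb^\top z,ks)$ is at most $|\xi|$ and tends to zero as $k\to\infty$. Dominated convergence gives $\delta_\zeta=0$.

If $0\in\operatorname{int}C_\zeta$, then $D_\zeta^\circ=\{0\}$. Omit the variable $s$ if $\zeta=0$. The continuous homogeneous function $\mathbb E\,q(b^\top z,s)^2$ vanishes only if $b^\top z\in I_s$ almost surely. This forces $z\in D_\zeta^\circ$, and hence $(z,s)=0$. Since $q$ is 1-Lipschitz in its first argument, the objective in (6) is coercive and attains its infimum. The minimum is positive because $\xi$ is unbounded above and independent of $b$. ∎

**Proof of Corollary 2.** We have $C_\zeta=\operatorname{cl}\{C+\zeta(C-C)\}$, and $C-C$ is a neighborhood of the origin. So $\zeta_2<\infty$, and $C_\zeta\subset\operatorname{int}C_{\zeta'}$ whenever $\zeta<\zeta'$. It follows that $0\notin C_\zeta$ for $\zeta<\zeta_2$. For $\zeta>\zeta_2$, we have $0\in\operatorname{int}C_\zeta$ and $D_\zeta=\mathbb R^K$, so $\zeta_1\le\zeta_2$. Now apply Corollary 1 and Theorem 2.

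If $C$ is compact and $\zeta_1<\zeta'<\zeta<\zeta_2$, then $h$ is a positive multiple of a point of $C_{\zeta'}\subset\operatorname{int}C_\zeta$. Hence $h\in\operatorname{int}D_\zeta$, as claimed after Theorem 3. ∎

### A.3 Proof of Theorem 3

Put $R=(1+2\zeta)L_\zeta$ and $\tau=\{2\log(N/\sqrt T)\}^{1/2}$. Then $\tau\to\infty$ and $\tau\log N=o(\sqrt T)$, so $\tau^3=o(\sqrt T)$. Motivated by (11), we first study the minimizer $\bar w$ over $\Omega$ of
$$J(w)=\|B^\top w-\lambda\|^2+\sigma^2\|w\|^2-2\sigma\nu\,\xi^\top w .$$
Write $z=\lambda-B^\top\bar w$.

Because $N=\sqrt Te^{\tau^2/2}$, for any fixed set $A$ with $P(A)>0$ and any $\epsilon\in(0,1)$, the binomial count
$$\#\{i:b_i\in A,\ \xi_i\ge(1-\epsilon)\tau\}\quad\text{divided by }\sqrt T\text{ tends to infinity in probability.}\tag{18}$$
The same holds with $-\xi_i$ in place of $\xi_i$.

**Step 1: $\|\bar w\|_1\to_pR$.** The function $x\mapsto\max\{\ell:x\in\ell C_\zeta\}$ is finite and concave on $D_\zeta$, so it has a supergradient at the interior point $\lambda$. Every $w\in\Omega$ has $B^\top w\in(\mathbf 1^\top w)C_\zeta$. Therefore
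$$\|w\|_1\le(1+2\zeta)\mathbf 1^\top w\le R+M\|B^\top w-\lambda\|.\tag{19}$$
Next, $2\xi_iv-v^2\le2\tau|v|+(|\xi_i|-\tau)_+^2$ for all real $v$, and $\mathbb E\sum_i(|\xi_i|-\tau)_+^2=O(\sqrt T/\tau^3)$. Taking $v=\sigma w_i/\nu$ gives, uniformly in $w$,
$$2\sigma\nu\,\xi^\top w-\sigma^2\|w\|^2\le2\sigma\nu\tau\|w\|_1+o_p(\nu).\tag{20}$$

We now construct a good feasible portfolio. Write $\lambda=L_\zeta\{(1+\zeta)b-\zeta b'\}$, where $b$ and $b'$ are finite convex combinations of points in the support of $P$. Replace each point used in $b$ by the equally weighted portfolio of assets that have loadings within $\epsilon$ of it and $\xi_i\ge(1-\epsilon)\tau$. Do the same for $b'$, using $\xi_i\le-(1-\epsilon)\tau$. By (18), the resulting $w'\in\Omega$ satisfies
$$\xi^\top w'\ge(1-\epsilon)R\tau,\qquad \|B^\top w'-\lambda\|\le R\epsilon,\qquad \|w'\|^2=o_p(\nu).$$
Take $r$ from Lemma 1 and let $\alpha=R\epsilon/r<1$. That lemma gives $w''\in\Omega$ with $\|w''\|^2\le M/N$ such that $(1-\alpha)w'+\alpha w''$ has exposure exactly $\lambda$. Also $|\xi^\top w''|\le\|\xi\|\|w''\|=O_p(1)$. Evaluating $J$ at this mixture, and letting $\epsilon\downarrow0$, gives
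$$J(\bar w)\le-2\sigma\nu\tau\{R-o_p(1)\}.$$
Together with (20), this yields
$$\|z\|^2\le2\sigma\nu\tau\{\|\bar w\|_1-R+o_p(1)\}.$$
Hence $\|\bar w\|_1\ge R-o_p(1)$. Substituting (19) and using $\nu\tau\to_p0$ gives $z\to_p0$. Then (19) gives $\|\bar w\|_1\to_pR$.

**Step 2: $\|z\|=O_p(\nu\tau)$.** If $z\ne0$, Lemma 1 gives $w\in\Omega$ with $B^\top w=\lambda+rz/\|z\|$ and $\|w\|^2\le M/N$. The first-order condition at $\bar w$ in the direction $w-\bar w$ implies
$$r\|z\|\le(\sigma^2\bar w-\sigma\nu\xi)^\top(w-\bar w)\le\sigma\nu\,\xi^\top\bar w-\tfrac12\sigma^2\|\bar w\|^2+\tfrac12\sigma^2\|w\|^2+\sigma\nu|\xi^\top w| .$$
By (20) and Step 1, the right side is $O_p(\nu\tau)$.

**Step 3: idiosyncratic risk.** The vector $(B^\top\bar w,\sigma\bar w)$ is the projection of $(\lambda,\nu\xi)$ on $\mathcal K$. By (10),
$$v:=\sigma\bar w/\nu=\Pi_\Omega\{\xi+Bz/(\sigma\nu)\}.$$
By (9), the positive and negative parts of $v_i$ are $(\xi_i-a(b_i))_+$ and $(-\xi_i-\tilde a(b_i))_+$, the latter being absent if $\zeta=0$. Here $a$ and $\tilde a$ are affine, and their slopes are $O_p(\tau)$ by Step 2. Step 1 gives $\|v\|_1=\{R+o_p(1)\}\sigma/\nu$.

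Applying Lemma 4 to both parts gives $\|v\|^2=2\|v\|_1/\tau+o_p(\sqrt T/\tau)$. That is,
$$\sigma^2\|\bar w\|^2=\{1+o_p(1)\}\Delta^2,\qquad \Delta^2:=2\sigma R\nu/\tau .$$
Moreover, $\|z\|=o_p(\Delta)$, because $\nu\tau^3\to_p0$.

**Step 4: from $\bar w$ to $\widehat w$.** The matrix deviation inequality (Vershynin 2018, Theorem 9.1.1) states that, for any set $\mathcal S$,
$$\mathbb E\sup_{d\in\mathcal S}\big|\|Zd\|-\sqrt n\|d\|\big|\le M\,\mathbb E\sup_{d\in\mathcal S}|g^\top d| .$$
Take $\mathcal S$ to be the unit $\ell_1$ ball, and let $\epsilon_T=\sqrt{\log N/T}$. Then $\big|\|Zd\|/\sqrt n-\|d\|\big|\le O_p(\epsilon_T)\|d\|_1$ for all $d$.

By (19), $\|d\|_1\le M(1+\|d\|)$ for $w\in\Omega$. Also $\epsilon_T=o_p(\Delta)$, because $\tau\log N=o(\sqrt T)$. Thus (11) differs from $J$ by a constant plus a remainder that is bounded, uniformly on $\Omega$, by
$$O_p(1)\big(\epsilon_T\|d\|+\epsilon_T\|d\|^2+\epsilon_T^2\big)=o_p(1)\big(\|d\|^2+\Delta^2\big).$$
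In particular, $-\widehat U$ is coercive on $\Omega$ with high probability, so $\widehat w$ exists. Strong convexity of $J$ and optimality of $\widehat w$ give
$$\|\widehat d-\bar d\|^2\le J(\widehat w)-J(\bar w)\le o_p(1)\big(\|\widehat d\|^2+\|\bar d\|^2+\Delta^2\big).$$
Hence $\|\widehat d-\bar d\|=o_p(\Delta)$.

Let $d_\perp$ be the part of $\widehat d$ orthogonal to $m$. Since $\sigma\|\widehat w\|\le\|d_\perp\|\le\|\widehat d\|$ and $\|\widehat u-m\|\to_p0$,
$$\theta_f^2-\theta(\widehat w)^2=\frac{\|m\|^2\|d_\perp\|^2}{\|\widehat u\|^2}=\{1+o_p(1)\}\Delta^2 .$$
Finally, Lemma 1 gives $0\le\theta_f^2-\theta_*^2\le M/N=o_p(\Delta^2)$. Substituting the values of $R$, $\nu$ and $\tau$ proves (8). ∎

### A.4 Proof of Theorem 4

Put $\omega=\sqrt Nw$ and $\beta=c(1/N+1/\sqrt T)$, so that $\beta\to0$. By (11), $\widehat w^R$ minimizes
$$V=x^\top W_0x+2x^\top W_1\omega+\omega^\top W_2\omega-2e^\top x-2e_1^\top\omega+\beta\|\omega\|^2,$$
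where
$$W_0=\frac{F^\top F}n,\qquad W_1=\frac{\sigma F^\top E}{n\sqrt N},\qquad W_2=\frac{\sigma^2E^\top E}{nN},\qquad e_1=\frac{\sigma\nu\xi}{\sqrt N}.$$
With high probability, $W_0\succeq I/2$. The squared Frobenius norm of $F^\top E$ has mean $KNn$, and $\|E\|=O_p(\sqrt N+\sqrt n)$. So $W_1$, $W_2$, $e$ and $e_1$ all have norm $O_p(\beta)$. Since $W_2\succeq0$, Young's inequality gives, uniformly in $w$,
$$V\ge\|x\|^2/4+\beta\|\omega\|^2/2-O_p(\beta).$$
Lemma 1 supplies a feasible point with $x=0$ and $\|\omega\|\le M$, at which $V=O_p(\beta)$. The minimizer therefore has $\|\widehat\omega\|=O_p(1)$ and $\widehat x=o_p(1)$.

If $\widehat x\ne0$, Lemma 1 also supplies a feasible point with $x=-r\widehat x/\|\widehat x\|$ and $\|\omega\|\le M$. The first-order condition toward this point gives
$$0\le2\widehat x^\top W_0(x-\widehat x)+O_p(\beta)\le-r\|\widehat x\|+O_p(\beta).$$
Thus $\|\widehat d\|^2=O_p(\beta^2+1/N)=O_p(1/N+1/T)$. With high probability, $\theta(\widehat w^R)>0$ and $\theta_f^2-\theta(\widehat w^R)^2\le\|\widehat d\|^2$. This proves the upper bound.

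For the first lower bound, $\theta_f^2-\theta_*^2=\lambda^\top(I+B^\top B/\sigma^2)^{-1}\lambda$. This is at least of order $1/N$, because $\|B\|^2=O(N)$ almost surely.

For the second, let $K\ge2$ and take $\lambda'$ with $\|\lambda'\|=\|\lambda\|$ and $\|\lambda'-\lambda\|=T^{-1/2}$. The two sample distributions have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Since
$$\theta_f-\theta(w)=\big\|\theta_fu/\|u\|-m\big\|^2/(2\theta_f),$$
every portfolio loses at least $1/(8\theta_fT)$ under one of the two premia, for large $T$. So every rule incurs this loss with probability at least $1/4$ under one of them. ∎

### A.5 Auxiliary Results

Call $(1+\zeta)b-\zeta b'$ a *generator* if $b$ and $b'$ lie in the support of $P$.

**Lemma 1.** *Almost surely, the following hold.*

*(a) For each generator $x$ and each $\epsilon>0$, there are $w\in\Omega$ with $\|w\|^2=O(1/N)$ and $\|B^\top w-x\|\le\epsilon$ for large $N$.*

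*(b) If $\lambda\in\operatorname{int}D_\zeta$, there are constants $r,M>0$ such that, for large $N$, each $x$ with $\|x-\lambda\|\le r$ equals $B^\top w$ for some $w\in\Omega$ with $\|w\|^2\le M/N$.*

*Proof.* Any ball around a support point contains a positive limiting fraction of the loadings. Equal weights on small balls around $b$ and $b'$ give (a).

The convex cone spanned by the generators has the same interior as $D_\zeta$. By enclosing $\lambda$ in a small simplex, we find finitely many generators $x_j$ such that $\{\sum_jc_jx_j:c_j\ge0,\ \sum_jc_j\le M_0\}$ contains a ball of radius $2r$ around $\lambda$. Replace each $x_j$ by an exposure from (a) with $\epsilon=r/M_0$. The support function falls by at most $r$ in any unit direction, so the new set contains the ball of radius $r$. This gives (b). ∎

**Lemma 2.** *If $N/T\to\eta<\infty$ and $0\le a_T\to a$, then*
$$\|\Pi_{\mathcal K}(m+a_Tg/\sqrt T)\|^2\to_p\theta_\zeta^2+a^2\eta\delta_\zeta .$$
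*If $a_T=0$, the convergence is almost sure.*

*Proof.* Realize $g=(g_0,\xi)$ as the initial segment of one infinite normal sequence, which does not change its law. We prove almost sure convergence in this version. By (10), the left side is
$$V_N=\min_z\big\{\|\lambda+a_Tg_0/\sqrt T-z\|^2+\|\Pi_\Omega(Bz/\sigma+a_T\xi/\sqrt T)\|^2\big\}.$$

Let $z_*=\Pi_{D_\zeta^\circ}\lambda$, so that $\|\lambda-z_*\|=\theta_\zeta$. Since $B^\top\Omega\subset D_\zeta$, we have $Bz_*\in\Omega^\circ$. Adding an element of $\Omega^\circ$ to a vector cannot increase its distance to $\Omega^\circ$. Taking $z=z_*+\sigma a_Tz_0/\sqrt T$ and using (9), we get
$$\limsup V_N\le\theta_\zeta^2+a^2\eta\,\mathbb E\,q(\xi_1+b_1^\top z_0,s_0)^2$$
for any $z_0$ and $s_0\ge0$. This proves the upper bound.

The minimizers $z_N$ are therefore bounded, and so is $G_N(z_N)^{1/2}\le\sigma(V_N^{1/2}+a_T\|\xi\|/\sqrt T)$. Every $w\in\Omega$ satisfies $z_N^\top B^\top w\le G_N(z_N)^{1/2}\|w\|$. By Lemma 1(a), each limit point $z$ of $z_N$ has $z^\top x\le0$ for all generators $x$, and so lies in $D_\zeta^\circ$. The first term in $V_N$ is thus at least $\theta_\zeta^2-o(1)$. By (9), homogeneity and Lemma 3, the second is at least $a_T^2(N/T)\{\delta_\zeta-o(1)\}$. ∎

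**Lemma 3.** *Let $\Theta\subset\mathbb R^k$ be a polyhedral cone. Let $Q(\cdot,X)\ge0$ be convex on $\mathbb R^k$, with finite expectation at each point. For independent copies $X_i$ of $X$, almost surely*
$$\inf_{\vartheta\in\Theta}\frac1N\sum_{i=1}^NQ(\vartheta,X_i)\to\inf_{\vartheta\in\Theta}\mathbb E\,Q(\vartheta,X).$$

*Proof.* We use induction on $k$, the case $k=0$ being the strong law. The averages converge uniformly on compact sets, as pointwise convergent finite convex functions do (Rockafellar 1970, Theorem 10.8). If $\mathbb EQ$ has bounded level sets in $\Theta$, convexity eventually confines the sample minimizers to a fixed ball, and the claim follows.

Otherwise, $\mathbb EQ$ is nonincreasing along some nonzero $v\in\Theta$. The slope $\lim_{j\to\infty}\{Q(jv,X)-Q(0,X)\}/j$ is nonnegative because $Q\ge0$. Its mean is zero by monotone convergence. So the slope vanishes almost surely, and $Q(\cdot,X)$ is nonincreasing along $v$ from every point (Rockafellar 1970, Theorems 8.5 and 8.6).

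Replacing $Q(\vartheta,X)$ by $\lim_jQ(\vartheta+jv,X)$ changes neither infimum, by dominated convergence. The new problem has the same form on $\mathbb R^k/\operatorname{span}(v)$. ∎

**Lemma 4.** *Under the conditions of Theorem 3, let $a(\cdot)$ be an affine function, possibly dependent on the data, with slope $O_p(\tau)$. Put $S_j(a)=\sum_i(\xi_i-a(b_i))_+^j$ for $j=1,2$. If $S_1(a)=O_p(\sqrt T)$, then*
$$S_2(a)=2S_1(a)/\tau+o_p(\sqrt T/\tau).$$

*Proof.* We may work on the event that the slope is at most $M\tau$. Let $\psi_j(y)=\mathbb E(\xi_1-y)_+^j$, and let $\phi$ be the normal density. As $y\to\infty$,
$$\psi_j(y)=\phi(y)\int_0^\infty v^je^{-yv-v^2/2}\,dv\sim\frac{j!\,\phi(y)}{y^{j+1}},\qquad\text{so}\qquad N\psi_j(\tau)=O\Big(\frac{\sqrt T}{\tau^{j+1}}\Big).\tag{21}$$

Cover the support by finitely many fixed balls of positive probability, so small that $a$ varies by at most $\epsilon\tau$ on each. If $a\le(1-3\epsilon)\tau$ at some support point, then $S_1(a)$ is at least $\epsilon\tau$ times one of the counts in (18). This is incompatible with $S_1(a)=O_p(\sqrt T)$. Hence $a\ge\{1-o_p(1)\}\tau$ on the support.

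If $a\ge\tau$ on the whole support, then $S_j(a)\le\sum_i(\xi_i-\tau)_+^j$, and the claim follows from (21). So we may assume that all coefficients of $a$ are $O(\tau)$.

Consider a deterministic affine $a'$ that is nonnegative on the support, and let $Y=(\xi_1-a'(b_1))_+^j$. We claim that $\mathbb E(Y^2e^{Y/4})\le M\,\mathbb EY$. Given $a'(b_1)=y$, the ratio of these two moments is the mean of the increasing function $v^je^{v^j/4}$ under the density proportional to $v^je^{-yv-v^2/2}$ on $v>0$. This mean decreases in $y$ and is finite at $y=0$, which proves the claim.

It follows that $\mathbb Ee^{\kappa(Y-\mathbb EY)}\le\exp(M\kappa^2\,\mathbb EY)$ for $|\kappa|\le1/4$. Taking $\kappa=\pm1/\tau$ gives
$$\mathbb P\big\{|S_j(a')-N\,\mathbb EY|>MN\,\mathbb EY/\tau+\tau^2\big\}\le2e^{-\tau}.$$
Take a union bound over all such $a'$ whose coefficients are $O(\tau)$ and are multiples of $\tau^{-2}$. There are only $O(\tau^{3K+3})$ of them.

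On the support, $a$ lies between two of these functions that differ by $O(\tau^{-2})$. By (21), such a shift changes $\psi_j$ by a factor $1+o(1)$ at arguments of order $\tau$. Since $S_j$ is monotone in $a$,
$$S_j(a)=\{1+o_p(1)\}\,N\!\int\psi_j(a(b))\,dP(b)+O_p(\tau^2).$$
The region where $a(b)>\tau$ contributes $O(\sqrt T/\tau^{j+1})$. On the remaining region, $\psi_2(a(b))=\{2+o_p(1)\}\psi_1(a(b))/\tau$ uniformly, again by (21). Since $\tau^2=o(\sqrt T/\tau)$, the lemma follows. ∎
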